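\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\usepackage[top=3cm,bottom=2cm,right=2cm,left=2cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}

\newcommand{\Succ}{\mathrm{S}}
\newcommand{\SNS}{\mathrm{S}^{\mathrm{NS}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title{\bfseries Two-Receiver Deterministic Broadcast Channels:\\ A Short Proof of the Limits of Non-Signaling Assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic broadcast channels with two receivers and finite alphabets. The main theorem of Fawzi and Fermé~\cite{FF} compares the success probabilities attainable in one use of such a channel with and without a non-signaling box shared by the three parties. It implies that the box does not enlarge the capacity region.

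We give a short, self-contained proof of that theorem, with a better constant and without its restriction on the numbers of messages. Both decoders are drawn uniformly at random, and the probability of losing a message pair is bounded by Hölder's inequality, the triangle inequality and concavity. The proof also bypasses a step of the original argument that treats dependent variables as independent. For the same class of channels, it follows that this random code is a $(1-e^{-1})^2$-approximation of the optimal code in expectation.
\end{abstract}

\section{Introduction}
In a broadcast channel~\cite{Cover72}, a single input produces two outputs, and each of two receivers must recover its own message from its own output. The channel is deterministic when both outputs are functions of the input. In that case, the capacity region was found by Marton~\cite{Marton77} and Pinsker~\cite{Pinsker78}; see~\cite{QCP26} for a recent treatment through bipartite graphs.

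The parties may also share a non-signaling box, a resource that includes quantum entanglement but carries no information by itself. Such a box leaves the capacity of a point-to-point channel unchanged~\cite{Matthews12}. Barman and Fawzi~\cite{BF18} gave an algorithmic explanation: the assisted success probability is a linear relaxation of the unassisted one, and it can be rounded with a controlled loss.

Fawzi and Fermé~\cite{FF} carried this approach over to deterministic broadcast channels $W$. Write $\Succ$ and $\SNS$ for the best success probabilities without and with assistance. Their main result~\cite[Theorem 5.8]{FF} states that, for numbers of messages $\ell_1\le k_1$ and $\ell_2\le k_2$:
\begin{equation}\label{eq:FF}
\Succ(W,\ell_1,\ell_2)\ \ge\ \left(1-\frac{k_1^{k_1}e^{-k_1}}{k_1!}\right)\left(1-\Big(1-\frac1{\ell_1}\Big)^{k_1}\right)\left(1-\Big(1-\frac1{\ell_2}\Big)^{k_2}\right)\SNS(W,k_1,k_2)\ .
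\end{equation}
They deduce that the assisted and unassisted capacity regions coincide~\cite[Corollary 5.9]{FF}. Their argument goes through a densest quotient graph problem, a truncated coverage objective, a comparison of Bernoulli sums with Poisson variables, and the Poisson concavity ratio of~\cite{BFF21}.

Yao and Jafar later showed that assistance can help on semi-deterministic channels~\cite{YJ25a}. They also proved that the assisted capacity region of any broadcast channel is contained in Sato's region~\cite[Theorem 4]{YJ25b}, and then that it equals this region~\cite{YJ26}. Together with the Marton--Pinsker theorem, their outer bound gives another proof that the two regions coincide for deterministic channels. That route is asymptotic and does not give~\eqref{eq:FF}, of which we know no later proof.

\paragraph{Contributions}
For two-receiver deterministic channels with finite alphabets, we prove~\eqref{eq:FF} without its first factor and for all positive integers $k_1,k_2,\ell_1,\ell_2$; see Theorem~\ref{theo:main} and Corollary~\ref{cor:capacity}. The code is plain random binning: every output symbol is decoded to a uniformly random message. We bound the probability of losing a message pair by the expectation of one explicit function of independent bits, with exponents read off the box. The non-signaling conditions allow us to replace each bit by its mean, and the theorem follows in two lines. No intermediate optimization problem and no Poisson variable is needed, and we use no result of~\cite{FF} or~\cite{BFF21}.

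The same estimate shows that this code achieves the ratio $(1-e^{-1})^2$ of~\cite{FF} in expectation, with no call to a submodular welfare algorithm; see Corollary~\ref{cor:approx}. Our proof also closes a gap, since one intermediate inequality in the original argument is false; see Section~\ref{section:comparison}.

Several ingredients are not new. The exponents are sums of variables of the linear program in~\cite[Proposition 4.3]{FF}. Showing that a pair of random bins contains a usable pair of symbols is the classical mutual covering step of broadcast coding~\cite{EM81,LYV19}. Our estimate for it is a fractional form of Kahn's bound on independent sets in regular bipartite graphs~\cite{Kahn01}, which has weighted and irregular extensions~\cite{GT04,SSSZ19}. We follow the proof of that bound by Lubetzky and Zhao~\cite{LZ15,Zhao17}, which rests on Finner's coordinate-by-coordinate use of Hölder's inequality~\cite{Finner92}. What we add is the link with non-signaling boxes, and a use of the triangle inequality that handles fractional edge weights without rounding them.

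\paragraph{Organization}
Section~\ref{section:prelim} contains the definitions and the one analytic inequality that we need. Section~\ref{section:NS} extracts weights from a non-signaling box. Section~\ref{section:main} proves the theorem and its corollaries, and compares the proof with earlier arguments.

\section{Preliminaries}
\label{section:prelim}
All alphabets are finite. We write $[k]:=\{1,\ldots,k\}$ and use the convention $0^0=1$.

\subsection{Deterministic Broadcast Channels}
A deterministic broadcast channel $W$ is a pair of maps $W_1:\X\to\Y_1$ and $W_2:\X\to\Y_2$. The letters $u$ and $v$ will denote elements of $\Y_1$ and $\Y_2$ respectively. We call $(u,v)$ an \emph{edge} if $(u,v)=(W_1(x),W_2(x))$ for some $x\in\X$. Applying the two maps coordinate-wise on $\X^n$ gives the channel $W^{\otimes n}$, which is again deterministic.

A code for $\ell_1$ and $\ell_2$ messages consists of an encoder $e:[\ell_1]\times[\ell_2]\to\X$ and decoders $d_b:\Y_b\to[\ell_b]$ for $b\in\{1,2\}$. It transmits the pair $(i_1,i_2)$ if $d_b(W_b(e(i_1,i_2)))=i_b$ for both values of $b$, and otherwise that pair is \emph{lost}. Its success probability is the fraction of pairs that it transmits, and $\Succ(W,\ell_1,\ell_2)$ is the maximum of this fraction over all codes. Randomized codes are mixtures of deterministic ones, so allowing them gives the same maximum.

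\subsection{Capacity Regions}
\begin{definition}
A pair of rates $R_1,R_2\ge0$ is achievable if $\Succ(W^{\otimes n},\lceil2^{nR_1}\rceil,\lceil2^{nR_2}\rceil)\to1$ as $n\to\infty$. The capacity region $\mathcal C(W)$ is the closure of the set of such pairs. The assisted region $\mathcal C^{\mathrm{NS}}(W)$ is obtained by replacing $\Succ$ with the quantity $\SNS$ defined in Section~\ref{section:NS}.
\end{definition}

\subsection{Replacing a Random Variable by Its Mean}
All random variables below are nonnegative and take finitely many values. We use three textbook facts. The first is Hölder's inequality: $\E\big[\prod_v Z_v^{\theta_v}\big]\le\prod_v\E[Z_v]^{\theta_v}$ when the $\theta_v$ are positive with sum at most $1$. The second is the triangle inequality for the norm $\|Z\|_p:=\E[Z^p]^{1/p}$, where $p\ge1$. The third is the concavity of $t\mapsto t^\theta$, which gives, for $a,t,\theta\in[0,1]$:
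\begin{equation}\label{eq:concave}
a+(1-a)t^\theta\le\big(a+(1-a)t\big)^\theta
\qquad\text{and}\qquad
(1-t)^\theta\le1-\theta t\ .
\end{equation}

\begin{proposition}
\label{prop:mean}
Let $k>0$ and $a\ge0$. For $v$ in a finite set, let $c_v\ge0$ and $r_v\in[0,1]$, with $\sum_v r_v\le k$. If $\xi\ge0$ is a random variable with mean $q$, then:
\[ \E\left[\prod_v\big(a+c_v\xi^{r_v}\big)^{1/k}\right]\le\prod_v\big(a+c_vq^{r_v}\big)^{1/k}\ . \]
\end{proposition}
\begin{proof}
A factor with $r_v=0$ is the same constant on both sides, so we may assume that all $r_v$ are positive. By Hölder's inequality with $\theta_v=r_v/k$, the left side is at most $\prod_v\|a+c_v\xi^{r_v}\|_{1/r_v}^{1/k}$. As $1/r_v\ge1$, the triangle inequality gives $\|a+c_v\xi^{r_v}\|_{1/r_v}\le a+c_v\|\xi^{r_v}\|_{1/r_v}=a+c_vq^{r_v}$.
\end{proof}

\section{Non-Signaling Assistance}
\label{section:NS}
A box for $k_1$ and $k_2$ messages is a conditional distribution $P(x,j_1,j_2|i,u,v)$. The sender enters $i=(i_1,i_2)\in[k_1]\times[k_2]$ and obtains $x\in\X$. The receivers enter $u$ and $v$, and obtain $j_1\in[k_1]$ and $j_2\in[k_2]$ respectively. The box is \emph{non-signaling} if summing over the output of any one party removes the dependence on that party's input. Every marginal then depends only on the inputs of the parties that it keeps, so we may write $P(j_1,j_2|u,v)$, $P(x,j_1|i,u)$, $P(j_1|u)$ and $P(x|i)$. For deterministic $W$, the assisted success probability of~\cite{FF} is:
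\[ \SNS(W,k_1,k_2):=\max_{P\text{ non-signaling}}\ \frac1{k_1k_2}\sum_{i,x}P\big(x,i_1,i_2\,|\,i,W_1(x),W_2(x)\big)\ . \]
Every code defines a non-signaling box, so $\Succ\le\SNS$.

\begin{proposition}
\label{prop:weights}
Let $W$ be deterministic and $s:=\SNS(W,k_1,k_2)$. Then $s\le1$, and there are weights $r_{uv}\ge0$, vanishing unless $(u,v)$ is an edge, such that for all $u$ and $v$:
\[ \text{(a) } r_{uv}\le1\ ,\qquad \text{(b) } \sum_{v'} r_{uv'}\le k_2\ ,\qquad \text{(c) } \sum_{u'} r_{u'v}\le k_1\ ,\qquad \text{(d) } \sum_{u',v'}r_{u'v'}=k_1k_2s\ . \]
\end{proposition}
\begin{proof}
Take an optimal box $P$, and group the terms of its objective by edge:
\[ r_{uv}:=\sum_i\ \sum_{x:\,W_1(x)=u,\ W_2(x)=v}P(x,i_1,i_2|i,u,v)\ . \]
This gives (d). Bounding probabilities by their marginals and letting $x$ range over all of $\X$, we get:
\[ r_{uv}\le\sum_iP(i_1,i_2|u,v)=1\ ,\qquad
\sum_{v'}r_{uv'}\le\sum_{i,x}P(x,i_1|i,u)=\sum_{i_1,i_2}P(i_1|u)=k_2\ . \]
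These are (a) and (b), and (c) is symmetric to (b). In the same way, $k_1k_2s\le\sum_{i,x}P(x|i)=k_1k_2$.
\end{proof}

\section{Random Codes for Deterministic Broadcast Channels}
\label{section:main}
All the results of this section come from the following code, whose construction does not involve any box.

\begin{definition}[Random code]
\label{defi:random}
Draw all the values $d_1(u)\in[\ell_1]$ and $d_2(v)\in[\ell_2]$ independently and uniformly. For each pair $(i_1,i_2)$, let $e(i_1,i_2)$ be an input $x$ with $d_1(W_1(x))=i_1$ and $d_2(W_2(x))=i_2$ if there is one, and any input otherwise.
\end{definition}

\subsection{Assisted Success Probability and Capacity Region}
\begin{theorem}
\label{theo:main}
Let $W$ be a deterministic broadcast channel, let $k_1,k_2,\ell_1,\ell_2$ be positive integers, and set:
\[ \gamma:=\left(1-\Big(1-\frac1{\ell_1}\Big)^{k_1}\right)\left(1-\Big(1-\frac1{\ell_2}\Big)^{k_2}\right)\ . \]
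The random code for $\ell_1$ and $\ell_2$ messages has expected success probability at least $\gamma\,\SNS(W,k_1,k_2)$. In particular:
\[ \Succ(W,\ell_1,\ell_2)\ \ge\ \gamma\,\SNS(W,k_1,k_2)\ . \]
\end{theorem}

This implies~\eqref{eq:FF}, whose additional factor is smaller than $1$.

\begin{corollary}[{\cite[Corollary 5.9]{FF}}]
\label{cor:capacity}
If $W$ is a deterministic broadcast channel, then $\mathcal C^{\mathrm{NS}}(W)=\mathcal C(W)$.
\end{corollary}
\begin{proof}
Since $\Succ\le\SNS$, we have $\mathcal C(W)\subseteq\mathcal C^{\mathrm{NS}}(W)$. Conversely, let $(R_1,R_2)$ be achievable with assistance and let $0<\lambda<1$. Apply Theorem~\ref{theo:main} to $W^{\otimes n}$ with $k_b=\lceil2^{nR_b}\rceil$ and $\ell_b=\lceil2^{n\lambda R_b}\rceil$. The term $(1-1/\ell_b)^{k_b}$ is zero if $R_b=0$, and it is at most $e^{-k_b/\ell_b}\to0$ if $R_b>0$. Hence $\gamma\to1$, and $(\lambda R_1,\lambda R_2)$ is achievable without assistance. Letting $\lambda\to1$ and taking closures finishes the proof.
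\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Take $s$ and $r_{uv}$ from Proposition~\ref{prop:weights}. Put $q_b:=1-1/\ell_b$ and $a:=q_2^{k_2}$, so that $a+(1-a)q_1^{k_1}=1-\gamma$. For $t\in[0,1]^{\Y_1}$, define:
\[ F(t):=\prod_v\Big(a+(1-a)\prod_u t_u^{r_{uv}}\Big)^{1/k_2}\ . \]
Fix a pair $(i_1,i_2)\in[\ell_1]\times[\ell_2]$. By linearity of expectation, it suffices to show that it is lost with probability at most $1-\gamma s$. Let $\xi_u$ be the indicator of the event $d_1(u)\ne i_1$. These bits are independent, with mean $q_1$. We prove in three steps that:
\begin{equation}\label{eq:chain}
\mathbb P\big((i_1,i_2)\text{ is lost}\big)\ \le\ \E[F(\xi)]\ \le\ F(q_1,\ldots,q_1)\ \le\ (1-\gamma)^s\ \le\ 1-\gamma s\ .
\end{equation}
\begin{enumerate}
\item Condition on $d_1$. Each product $\prod_u\xi_u^{r_{uv}}$ is $0$ or $1$; let $T$ be the set of $v$ for which it is $0$. Every $v\in T$ lies on an edge $(u,v)$ with $d_1(u)=i_1$. So the pair can only be lost if $d_2(v)\ne i_2$ for all $v\in T$, which has probability $q_2^{|T|}=a^{|T|/k_2}=F(\xi)$. Averaging over $d_1$ gives the first inequality.

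\item As a function of one coordinate $t_u$, with the others fixed, $F$ has the form treated in Proposition~\ref{prop:mean}, with $k=k_2$, $r_v=r_{uv}$ and $c_v=(1-a)\prod_{u'\ne u}t_{u'}^{r_{u'v}}$. The hypotheses of that proposition are (a) and (b). Since $\xi_u$ is independent of the other coordinates, replacing it by $q_1$ does not decrease the expectation of $F$. Doing this for each $u$ in turn gives the second inequality.

\item Let $\theta_v:=\frac1{k_1}\sum_u r_{uv}$. We have $\theta_v\le1$ by (c), and $\sum_v\theta_v/k_2=s\le1$ by (d). The two inequalities of~\eqref{eq:concave} now give:
\[ F(q_1,\ldots,q_1)=\prod_v\Big(a+(1-a)\big(q_1^{k_1}\big)^{\theta_v}\Big)^{1/k_2}\le\prod_v(1-\gamma)^{\theta_v/k_2}=(1-\gamma)^s\le1-\gamma s\ .\qedhere \]
\end{enumerate}
\end{proof}

\begin{rk}
The constant $\gamma$ is the best possible for the random code. Take $\X=[k_1]\times[k_2]$, with $W_1$ and $W_2$ the two projections. Then $\SNS(W,k_1,k_2)=1$, and $(i_1,i_2)$ is transmitted exactly when $d_1$ takes the value $i_1$ and $d_2$ takes the value $i_2$. This event has probability $\gamma$. We do not claim that $\gamma$ is the best constant for optimal codes.
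\end{rk}

\subsection{Approximation Algorithm}
\begin{corollary}
\label{cor:approx}
For a deterministic broadcast channel $W$, the random code for $k_1$ and $k_2$ messages has expected success probability at least $(1-e^{-1})^2\,\Succ(W,k_1,k_2)$.
\end{corollary}
\begin{proof}
Take $\ell_b=k_b$ in Theorem~\ref{theo:main}, and use $(1-1/k_b)^{k_b}\le e^{-1}$ and $\SNS\ge\Succ$.
\end{proof}

Once the decoders are drawn, the encoder is found by one pass over $\X$. The construction therefore takes time polynomial in the alphabet sizes, $k_1$ and $k_2$. The algorithm of~\cite[Theorem 5.6]{FF} has the same guarantee in expectation, but it computes one of its decoders with Vondrák's algorithm for submodular welfare~\cite{Vondrak08}.

\subsection{Comparison with Earlier Arguments}
\label{section:comparison}
Nothing in this subsection is needed for the proofs above.

\paragraph{The original proof}
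For $B\subseteq\Y_2$, let $N(B)\subseteq\Y_1$ be its set of neighbors in the bipartite graph of edges of $W$. The second part of the proof of Theorem 5.8 in the arXiv version of~\cite{FF} asserts that some partition $\mathcal P_2$ of $\Y_2$ into $\ell_2$ parts satisfies:
\[ \frac{\sum_{B\in\mathcal P_2}\min(k_1,|N(B)|)}{k_1\ell_2}\ \ge\ \left(1-\frac{k_1^{k_1}e^{-k_1}}{k_1!}\right)\left(1-\Big(1-\frac1{\ell_2}\Big)^{k_2}\right)\min\left(1,\frac{\sum_u\min(k_2,\deg u)}{k_1k_2}\right)\ . \]
This is derived by applying a Poisson comparison for independent Bernoulli variables to the events $u\in N(B)$, for a random part $B$. These events are in general dependent when two symbols of $\Y_1$ share a neighbor, and the inequality can fail. For example, let $\X=\Y_1=[4]$, $\Y_2=[2]$, $W_1(x)=x$, $W_2(x)=1$ and $k_1=k_2=\ell_1=\ell_2=2$. The left side is $1/2$ for every partition, whereas the right side is $\frac34(1-2e^{-2})>0.54$.

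The statement~\eqref{eq:FF} is nevertheless true, by Theorem~\ref{theo:main}. In our proof, Hölder's inequality accounts for the dependence created by shared neighbors. We also use both degree bounds (b) and (c), while the upper bound on $\SNS$ in~\cite{FF} discards (c).

\paragraph{Kahn's bound}
Only the last inequality of~\eqref{eq:chain} uses $s\le1$. The others hold for any weights satisfying (a)--(c), with $s$ defined by (d). Give weight $1$ to each edge of a $d$-regular bipartite graph on $n$ vertices, and take $k_1=k_2=d$ and $\ell_1=\ell_2=2$. Then these inequalities say that the graph has at most $(2^{d+1}-1)^{n/(2d)}$ independent sets, which is the theorem of~\cite{Kahn01}. In that case the triangle inequality and the bound $F(q_1,\ldots,q_1)\le(1-\gamma)^s$ are equalities, and the argument reduces to that of~\cite{LZ15,Zhao17}.

\section{Conclusion}
For two-receiver deterministic broadcast channels, a single estimate on uniformly random decoders gives three results of~\cite{FF}: the one-shot bound on non-signaling assistance, with an improved constant, the equality of the capacity regions, and the $(1-e^{-1})^2$-approximation in expectation.

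We leave two questions open. The first is whether decoders chosen more carefully can always achieve a fraction of $\SNS(W,k_1,k_2)$ that exceeds $(1-e^{-1})^2$ by a fixed amount. The second is whether Theorem~\ref{theo:main} holds for deterministic channels with three or more receivers, with one factor $1-(1-1/\ell_b)^{k_b}$ for each receiver.

\end{document}
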